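\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\supp}{supp}

\title{A Neural Network Method for Global Optimal Control of Obstacle Problems on Cubes, with Cost Linear in the Dimension at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network methods for the optimal control of obstacle problems are meant for high dimensions, but the problem is nonconvex and their guarantees concern stationary points. We prove that, on the unit cube with the operator $A=-\Delta+I$ and Neumann conditions, the problem can be solved globally at a cost linear in the dimension $d$, for each fixed accuracy $\varepsilon$. Fix the control cost, the control bounds, and an $L^2$ bound on the source, the target and $A\psi$, where $\psi$ is the obstacle. With probability at least $1-\varepsilon$, a randomized method returns an admissible control whose cost exceeds the global minimum by at most $\varepsilon$. The numbers of data evaluations and of trainable weights are independent of $d$. The control is a ReLU network applied to randomly transformed copies of the data, and it is trained by exhaustive search. The main step is a transfer theorem: the joint distribution of the data with any low-frequency functions can be approximately reproduced by such networks. Its proof uses compactness and gives no bound on how the constants depend on $\varepsilon$. We also show that finite-precision networks that do not call the data cannot have size linear in $d$. The main result extends to other monotone pointwise nonlinearities and, without control bounds, to Dirichlet conditions when the principal eigenvalue is held fixed.
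\end{abstract}

\section{Introduction}

Obstacle problems describe constrained membranes, lubrication films and optimal stopping rules. Their optimal control has been studied since the work of Mignot \cite{Mignot} and is a standard example of a nonsmooth, nonconvex problem in function space. Song, Zeng, Zhang and Zhang \cite{SZZZ} recently proposed to solve it with neural networks, in order to reach dimensions in which no mesh can be stored, and they tested their method in dimension five.

Their proposal raises a basic question. Can this nonconvex problem be solved to global optimality at a cost that does not grow exponentially with the dimension? We show that on cubes, at fixed accuracy, it can.

\subsection{Model}

Let $\Omega=(0,1)^d$, and let $\|\cdot\|$ and $(\cdot,\cdot)$ denote the norm and inner product of $L^2(\Omega)$. We consider
\begin{equation}\label{eq:P}
\left\{
\begin{aligned}
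\min_{y,\;u\in U_{ad}}\quad &J(y,u):=\frac12\|y-y_d\|^2+\frac\sigma2\|u\|^2\\
\text{s.t.}\quad &y=\mathop{\arg\min}_{z\in H^1(\Omega),\ z\ge\psi}\ \int_\Omega\Big(\frac12|\nabla z|^2+\frac12z^2-(f+u)z\Big)\,dx .
\end{aligned}\right.
\end{equation}
Here $\sigma>0$, and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ is nonempty, with constant and possibly infinite bounds. We write $y=S(u)$ for the lower-level solution and set
\[
F(u)=J(S(u),u),\qquad F^*=\inf_{U_{ad}}F .
\]
The functions $f$, $y_d$ and $\psi$ are called the \emph{data}.

Problem \eqref{eq:P} is the distributed control problem of \cite{SZZZ}, with the Dirichlet Laplacian replaced by $A=-\Delta+I$ under Neumann conditions. This is a customary setting for high-dimensional analysis \cite{LLW}, and some such normalization is needed. The first Dirichlet eigenvalue of the cube is $\pi^2d$, so in that setting a control of bounded norm moves the state by $O(1/d)$, and the problem with fixed $\sigma$ degenerates. We return to Dirichlet conditions in section~\ref{se:dirichlet}.

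\subsection{Classical Numerical Methods}

Penalty, smoothing and nonsmooth descent methods converge to stationary points of various kinds \cite{HK,HS,SW}. Such a point can be certified as a global minimizer when its multipliers satisfy additional inequalities \cite{ADH,CW}. In general its cost can be far above $F^*$; see Example~1.

Meshes have exponentially many nodes in $d$. Spectral truncation does better and leaves about $d^k$ unknowns, where $k$ depends on the accuracy. The truncated problem is still nonconvex, however, and any fixed list of candidate controls must have length exponential in $d^k$; see Example~2.

\subsection{Deep Learning Methods}

The convergence theorem of \cite{SZZZ} bounds the gradient of a penalized loss with respect to the network weights. It does not compare the computed cost with $F^*$. Recent analyses of neural solvers for obstacle problems, such as \cite{HN,KMM}, treat the state equation alone.

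Bounds without exponential dependence on $d$ are known for semilinear heat equations \cite{HJKN}, linear elliptic equations \cite{LLW,MLR}, convex variational problems \cite{MLLR} and optimal stopping \cite{GC,Gonon}. Several of these build the approximating network from copies of the data, as we do. Several are also polynomial in $1/\varepsilon$, which we do not claim. They all rely on a representation formula, a contraction, convexity or dynamic programming. None of these is available for \eqref{eq:P}, and we know of no earlier result on its global solution with subexponential dependence on $d$.

\subsection{Methodology}

We first smooth a nearly optimal control, together with its state and contact force, and expand the three functions in eigenfunctions of $A$. The cost and the constraint violation are then determined by the joint \emph{distribution} of boundedly many spectral components of these functions and of the data. So we do not have to approximate an optimal control. It suffices to produce other functions with nearly the same joint distribution.

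Each spectral component is a sum of products of simpler components plus a remainder that behaves like an independent Gaussian variable. We show that all the pieces arising from the data can be evaluated by sampling the data at randomly transformed points. The other pieces of the optimal solution can be imitated with boundedly many coordinates. This leaves a nonconvex search whose size is independent of $d$.

Several ingredients come from other fields.
\begin{itemize}
\item The splitting into products and Gaussian remainders goes back to Kane \cite{Kane} and to De and Servedio \cite{DS}; see also \cite{HMP}. Dimension reduction for noise stability problems was proved in \cite{DMN,GKR}. Those problems contain no prescribed high-dimensional data, whereas here the data must stay fixed and are known only through point values.
\item Lemma~\ref{le:gauss} is a version of the asymptotic independence and invariance principles of \cite{NR,MOO}.
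\item Sampling followed by exhaustive search is the strategy of \cite{GGR,FK} for dense graphs. Regularization by random restrictions appears in \cite{Ishigami}, and the use of ultraproducts follows \cite{ES}.
\end{itemize}
From \cite{SZZZ} we take the ideas of building the constraints into the output layer and of penalizing the violation of lower-level optimality. Our penalty and our training procedure are different.

\subsection{Contributions}

\begin{itemize}
\item For fixed $\varepsilon,\sigma,u_a,u_b$ and a fixed $L^2$ bound on $f,y_d,A\psi$, we compute an $\varepsilon$-global minimizer of \eqref{eq:P} with probability at least $1-\varepsilon$. The method uses $O(1)$ evaluations of the data and $O(d)$ other operations (Theorem~\ref{th:main}). It needs no uniqueness, strict complementarity, sparsity or Barron regularity. The constants are finite but not explicit.
\item We prove a transfer theorem for joint distributions that is uniform in the dimension and over $L^2$-bounded data (Theorem~\ref{th:transfer}). It makes no reference to the obstacle problem.
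\item We show that access to the data inside the network is essential. For every $k$ there is an accuracy at which a network with input $x$ alone needs at least a constant times $\binom dk$ bits (Proposition~\ref{pr:lower}).
\item We extend Theorem~\ref{th:main} to maximal monotone graphs through the origin and, for unconstrained controls and a fixed principal eigenvalue, to Dirichlet conditions.
\end{itemize}

\subsection{Organization}

Section~\ref{se:prelim} fixes notation, and section~\ref{se:method} describes the method. The main results are stated and proved in section~\ref{se:analysis}. Section~\ref{se:examples} gives two examples, section~\ref{se:ext} the extensions, and section~\ref{se:concl} some open questions.

\section{Preliminaries}\label{se:prelim}

We regard $\Omega$ with Lebesgue measure as a probability space, and $\law(G)$ is the distribution of a function $G$ on it. The symbol $\E$ refers only to the random choices of the algorithm. We write $t^\pm=\max(\pm t,0)$, and $[t]_M$ is the projection of $t$ onto $[-M,M]$, taken componentwise for vectors. The pointwise projection onto $[u_a,u_b]$ is denoted by $P$.

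We use two standard facts about the quadratic Wasserstein distance $W_2$. The laws on $\R^p$ with a given bound on the fourth moment form a compact set, on which $W_2$ metrizes weak convergence. Convolution with a fixed law does not increase $W_2$.

\subsection{The Obstacle Problem}

Let $e_0=1$ and $e_a(t)=\sqrt2\cos(\pi at)$ for $a\ge1$. The products $\prod_i e_{k_i}(x_i)$, $k\in\mathbb N_0^d$, form an orthonormal basis of eigenfunctions of $A$, with eigenvalues $1+\pi^2|k|^2$. The Neumann heat semigroup $e^{t\Delta}$ preserves positivity and constants. By the spectral theorem,
\begin{equation}\label{eq:heat}
\|(I-e^{t\Delta})A^{-1}\|\le t,\qquad \|Ae^{t\Delta}\|\le1+t^{-1}.
\end{equation}

For $\psi\in D(A)$ and $f,u\in L^2(\Omega)$, the state $y=S(u)$ is characterized by
\begin{equation}\label{eq:state}
Ay=f+u+\xi,\qquad y\ge\psi,\qquad \xi\ge0,\qquad \xi\,(y-\psi)=0 .
\end{equation}
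The Lewy--Stampacchia inequality \cite{Rodrigues} states that $\xi\le(A\psi-f-u)^+$. In particular,
\begin{equation}\label{eq:LS}
\|\xi\|\le\|f+u-A\psi\|.
\end{equation}

\subsection{Block-Multilinear Functions}

Split $\{1,\dots,d\}$ into $n$ possibly empty blocks $B_1,\dots,B_n$. Let $H_{j,0}$ be the constants and
\[
H_{j,a}=\operatorname{span}\{e_a(x_i):i\in B_j\},\qquad 1\le a\le n .
\]
A \emph{type} is a vector $\alpha\in\{0,\dots,n\}^n$. Its \emph{order} $|\alpha|$ is the cardinality of $\supp\alpha=\{j:\alpha_j\neq0\}$. Set
\[
H_\alpha=H_{1,\alpha_1}\otimes\dots\otimes H_{n,\alpha_n}\subset L^2(\Omega),\qquad H=\bigoplus_\alpha H_\alpha .
\]
The sum is orthogonal, and we denote the orthogonal projections by $\Pi_\alpha$ and $\Pi$. They commute with $A$, which acts on $H_\alpha$ as the scalar $1+\pi^2\sum_j\alpha_j^2$. The number of types depends only on $n$, whereas $\dim H_\alpha$ grows with $d$.

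There is a constant $C_n$, depending only on $n$, such that
\begin{equation}\label{eq:hyper}
\|G\|_{L^4}\le C_n\|G\|\qquad(G\in H).
\end{equation}
Indeed, a function in $\bigoplus_aH_{j,a}$ is a constant plus a sum of independent centered terms $g_i(x_i)$ with $\|g_i\|_{L^\infty}\le\sqrt{2n}\,\|g_i\|$. Expanding the fourth power proves the inequality for one block, and Minkowski's integral inequality extends it to tensor products.

An \emph{atom} of type $\alpha$ is defined as follows.
\begin{itemize}
\item If $|\alpha|=1$ and $\alpha_j=a\neq0$, it is a function $\pm e_a(x_i)$ with $i\in B_j$, or zero.
\item If $|\alpha|\ge2$, it is a product $G'G''$ with $G'\in H_{\alpha'}$, $G''\in H_{\alpha''}$ and $\|G'\|,\|G''\|\le1$. Here $\alpha=\alpha'+\alpha''$ is any splitting into nonzero types with disjoint supports.
\end{itemize}
For $R\in H_\alpha$, let
\[
\|R\|_\square=\max\{(R,G):G\text{ is an atom of type }\alpha\}.
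\]
In order one, this is the largest modulus of a coefficient of $R$. In higher order, each splitting arranges the coefficients of $R$ as a matrix, and $\|R\|_\square$ is the largest operator norm of these matrices.

\section{The Neural Network Method for Problem (\ref{eq:P})}\label{se:method}

\subsection{Random Features Built from the Data}

We use the following \emph{elementary random maps} $\tau$ of $\Omega$ into itself. All random variables in their definitions are independent. They are drawn once and then kept fixed, and we call them the \emph{seed} of $\tau$. Coordinates that are not mentioned are unchanged.
\begin{itemize}
\item[(E1)] Given $I\subset\{1,\dots,n\}$, replace every $x_i$ with $i\in\bigcup_{j\in I}B_j$ by a uniform variable $z_i$.
\item[(E2)] Given $j$, toss a fair coin for each $i\in B_j$ to decide whether $x_i$ is kept or replaced by a uniform variable $z_i$.
\item[(E3)] Given $j$ and $1\le a,a'\le n$, draw for each $i\in B_j$ a threshold $\omega_i$, uniform on $(-1,1)$, and two points $z_i^\pm$ with densities $1\pm\cos(\pi a'z)$. Replace $x_i$ by $z_i^+$ if $\cos(\pi ax_i)>\omega_i$, and by $z_i^-$ otherwise.
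\end{itemize}
The transition density of one coordinate under (E3) is
\begin{equation}\label{eq:kernel}
1+\tfrac12e_a(x)e_{a'}(z).
\end{equation}
Thus all three maps preserve Lebesgue measure on average, and
\begin{equation}\label{eq:invariance}
\E\|G\circ\tau\|^2=\|G\|^2\qquad(G\in L^2(\Omega)).
\end{equation}

The choices of $I,j,a,a'$ give finitely many \emph{kinds} of maps, and their number depends only on $n$. Let $\tau_1,\tau_2,\dots$ be independent maps that run periodically through all kinds. Let $x_{j,l}$ be the $l$-th coordinate in block $B_j$, or $0$ if $|B_j|<l$. Define feature vectors by
\begin{equation}\label{eq:features}
\Phi_0=(f,y_d,\psi),\qquad
\Phi_l=\big(\Phi_{l-1},\ \Phi_{l-1}\circ\tau_l,\ x_{1,l},\dots,x_{n,l}\big).
\end{equation}
The length $p_N$ of $\Phi_N$ depends only on $n$ and $N$. One evaluation of $\Phi_N$ requires the data at $2^N$ points.

\subsection{Neural Network Approximations with Embedded Constraints}

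For a ReLU network $h=(h_1,h_2):[-N,N]^{p_N}\to\R^2$, set
\begin{equation}\label{eq:ansatz}
u_h=P\,h_1([\Phi_N]_N),\qquad s_h=h_2([\Phi_N]_N),\qquad y_h=\psi+s_h^+,\qquad \xi_h=s_h^- .
\end{equation}
Then $u_h\in U_{ad}$, and the last three conditions in \eqref{eq:state} hold exactly. Only the linear equation remains to be enforced.

\subsection{Penalized Formulation and Algorithm}

For $c\ge1$ and $(u,s)\in U_{ad}\times L^2(\Omega)$, define
\begin{equation}\label{eq:loss}
\mathcal L_c(u,s)=J(\psi+s^+,u)+c^{-1}\|s\|^2+c^3\big\|\psi+s^+-A^{-1}(f+u+s^-)\big\|^2 .
\end{equation}
This loss can be sampled without derivatives. Let $x$ be uniform on $\Omega$, let $T$ be exponential with mean one, and let $\zeta$ be standard Gaussian in $\R^d$. Put $x_i'=\dist(x_i+\sqrt{2T}\zeta_i,2\mathbb Z)$. The point $x'$ is uniform on $\Omega$, and
\[
\E[v(x')\mid x]=\int_0^\infty e^{-t}(e^{t\Delta}v)(x)\,dt=(A^{-1}v)(x).
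\]
Let $x''$ be a second such point, conditionally independent of $x'$ given $x$. With $g_h=f+u_h+\xi_h$, the variable
\[
\ell_h=\tfrac12\big(y_h(x)-y_d(x)\big)^2+\tfrac\sigma2u_h(x)^2+c^{-1}s_h(x)^2
+c^3\big(y_h(x)-g_h(x')\big)\big(y_h(x)-g_h(x'')\big)
\]
has mean $\mathcal L_c(u_h,s_h)$, conditionally on the features.

\begin{algorithm}[ht]
\caption{A Neural Network Method for Problem \eqref{eq:P}}\label{alg}
\begin{algorithmic}[1]
\Require Integers $c,n,N,m$ and a finite family $\mathcal H$ of ReLU networks.
\State Assign each coordinate to one of $n$ blocks, independently and uniformly.
\State Draw $\tau_1,\dots,\tau_N$ and define $\Phi_N$ by \eqref{eq:features}.
\State Draw $m$ independent triples $(x,x',x'')$ and evaluate $\Phi_N$ at these points.
\State Find $h\in\mathcal H$ that minimizes the sample mean of $\ell_h$.
\State \textbf{Output:} the control $\hat u=u_h$ and the state $\hat y=y_h$.
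\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis for Algorithm \ref{alg}}\label{se:analysis}

\subsection{Main Results}

We make the following assumptions.
\begin{itemize}
\item[\bf(A1)] The data are Borel functions, $\psi\in D(A)$, and $\|f\|,\|y_d\|,\|A\psi\|\le\rho$.
\item[\bf(A2)] The data can be evaluated at any point. A real arithmetic operation, a comparison, an evaluation of $\cos$, $\sqrt{\cdot}$ or $\lfloor\cdot\rfloor$, and a sample from any of the one-dimensional laws above each count as one operation.
\end{itemize}

\begin{theorem}\label{th:main}
Fix $\rho,\sigma,u_a,u_b$ and $\varepsilon\in(0,1)$. There are parameters $c,n,N,m,\mathcal H$ and a constant $K$, depending only on these numbers, with the following property. For every $d\ge1$ and all data satisfying {\rm(A1)} and {\rm(A2)}, Algorithm~\ref{alg} returns $\hat u\in U_{ad}$ and $\hat y\ge\psi$ such that, with probability at least $1-\varepsilon$,
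\[
F(\hat u)\le F^*+\varepsilon,\qquad \|\hat y-S(\hat u)\|\le\varepsilon .
\]
The networks in $\mathcal H$ have at most $K$ weights. The algorithm uses at most $K$ evaluations of the data and $Kd$ other operations, and so does each later evaluation of $\hat u$ or $\hat y$ at a point.
\end{theorem}

Note that $F(\hat u)$ is the cost of $\hat u$ with its exact state, and that $F^*$ is the infimum over all admissible controls.

Theorem~\ref{th:main} rests on the next result. Define the random set of functions
\[
\mathcal F_N=\big\{h([\Phi_N]_N)\ :\ h:[-N,N]^{p_N}\to[-N,N],\ \operatorname{Lip}(h)\le N\big\}.
\]
These sets increase with $N$. The admissible $h$ form a compact set in the uniform norm, so distances to $\mathcal F_N$ are measurable and near-best approximations can be chosen measurably.

For $U=(U_1,U_2,U_3)\in H^3$, let
\[
\Lambda(U)=\law\big((\Pi_\alpha f,\Pi_\alpha y_d,\Pi_\alpha\psi,\Pi_\alpha U_1,\Pi_\alpha U_2,\Pi_\alpha U_3)_\alpha\big).
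\]
This is a law on a Euclidean space whose dimension depends only on $n$.

\begin{theorem}[Transfer]\label{th:transfer}
For all $n\in\mathbb N$ and $M,\eta>0$ there is $N\in\mathbb N$ with the following property. For every $d$, every partition into $n$ blocks, all data of $L^2$ norm at most $M$, and every $U\in H^3$ with entries of norm at most $M$, there is $U'\in H^3$ such that
\[
W_2\big(\Lambda(U),\Lambda(U')\big)\le\eta,\qquad \sum_{i=1}^3\E\dist(U_i',\mathcal F_N)^2\le\eta .
\]
Here the distance is taken in $L^2(\Omega)$ and the expectation is over $\tau_1,\dots,\tau_N$.
\end{theorem}

The triple $U'$ need not be close to $U$.

\subsection{Some Useful Lemmas}

In Lemmas~\ref{le:penalty}--\ref{le:reduce} we assume (A1), and $C$ denotes constants that depend only on $\rho,\sigma,u_a,u_b$. Testing with the constant control $P0$ and using \eqref{eq:LS} gives $F^*\le C$.

The first lemma shows that a small loss certifies the control.

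\begin{lemma}\label{le:penalty}
If $u\in U_{ad}$ and $\mathcal L_c(u,s)\le F^*+1$, then
\[
\|\psi+s^+-S(u)\|\le Cc^{-1/2},\qquad F(u)\le\mathcal L_c(u,s)+Cc^{-1/2}.
\]
\end{lemma}

\begin{proof}
Put $\hat y=\psi+s^+$ and $\tilde y=A^{-1}(f+u+s^-)$. The hypothesis gives
\[
\|u\|+\|\hat y\|\le C,\qquad \|s\|\le Cc^{1/2},\qquad \|\hat y-\tilde y\|\le Cc^{-3/2}.
\]
Let $(y,\xi)$ solve \eqref{eq:state}. Then $\|\xi\|\le C$ by \eqref{eq:LS}, and $A(\tilde y-y)=s^--\xi$. Complementarity gives
\[
(s^--\xi,\hat y-y)=-(s^-,y-\psi)-(\xi,s^+)\le0 .
\]
Since $A\ge I$, it follows that
\[
\|\tilde y-y\|^2\le(s^--\xi,\tilde y-y)\le\|s^--\xi\|\,\|\tilde y-\hat y\|\le Cc^{-1}.
\]
This proves the first claim. The second follows from the first and from $J(\hat y,u)\le\mathcal L_c(u,s)$.
\end{proof}

For a triple $U=(u,w,\xi)\in L^2(\Omega)^3$, define its cost and its defect by
\[
\mathcal J(U)=J(\psi+w,u),\qquad
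\delta(U)=\|u-Pu\|+\|\min(w,\xi)\|+\|\psi+w-A^{-1}(f+u+\xi)\| .
\]
We call $U$ \emph{good} if
\begin{equation}\label{eq:good}
\|u\|+\|w\|+\|\xi\|\le C,\qquad \mathcal J(U)\le F^*+Cc^{-1},\qquad \delta(U)\le Cc^{-2}.
\end{equation}
A perturbation of size $Cc^{-2}$ in $L^2(\Omega)^3$ preserves this property with a larger constant. The constant will be enlarged only a fixed number of times.

\begin{lemma}\label{le:good}
If $(u,w,\xi)$ is good, then $\mathcal L_c(Pu,w-\xi)\le F^*+Cc^{-1}$.
\end{lemma}

\begin{proof}
For $s=w-\xi$ we have $s^+=w-\min(w,\xi)$ and $s^-=\xi-\min(w,\xi)$. Hence $(Pu,s^+,s^-)$ is good. The three terms in \eqref{eq:loss} are therefore at most $F^*+Cc^{-1}$, $Cc^{-1}$ and $Cc^3c^{-4}$.
\end{proof}

\begin{lemma}\label{le:reduce}
Let $n=c^{13}$. With probability at least $1-1/c$ over the partition, $H^3$ contains a good triple.
\end{lemma}

\begin{proof}
Choose $u\in U_{ad}$ with $F(u)\le F^*+1/c$. Let $(y,\xi)$ solve \eqref{eq:state} and put $w=y-\psi$. By \eqref{eq:LS}, $\|u\|+\|\xi\|+\|Aw\|\le C$.

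Apply $e^{t\Delta}$ with $t=c^{-4}$ to obtain $(u_t,w_t,\xi_t)$. Then $u_t\in U_{ad}$, $\|u_t\|\le\|u\|$ and $w_t,\xi_t\ge0$. By \eqref{eq:heat},
\[
\|w_t-w\|+\|A^{-1}(u_t-u+\xi_t-\xi)\|\le Ct .
\]
Since $(w,\xi)=0$, we also have
\begin{equation}\label{eq:smoothgap}
\|\min(w_t,\xi_t)\|^2\le(w_t,\xi_t)=(e^{2t\Delta}w-w,\xi)\le Ct .
\end{equation}
Thus $(u_t,w_t,\xi_t)$ is good.

A basis function $\prod_ie_{k_i}(x_i)$ with eigenvalue $\lambda$ belongs to $H$ unless some $k_i$ exceeds $n$ or two indices with $k_i\ne0$ lie in the same block. In the first case $\lambda^2/n\ge1$. The second event has probability at most $\lambda^2/n$, because there are at most $\lambda$ such indices. Consequently,
\[
\E\|v-\Pi v\|^2\le\|Av\|^2/n\qquad(v\in D(A)).
\]
For $v\in\{u_t,w_t,\xi_t\}$, the right side is at most $Cc^8/n=Cc^{-5}$ by \eqref{eq:heat}. By Markov's inequality, with probability at least $1-1/c$ all three projection errors are at most $Cc^{-2}$. The projected triple is then good.
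\end{proof}

The next lemma shows that a term of highest order with small $\|\cdot\|_\square$ affects a distribution only through its variance. For $Z\in H$, set
\[
\mathcal X(Z)=e^{\|Z\|^2/2}\int_\Omega e^{\ii Z}\,dx .
\]

\begin{lemma}\label{le:gauss}
Let $R\in H_\alpha$ with $|\alpha|=k\ge1$, let $Z\in\bigoplus_{|\beta|\le k}H_\beta$, and assume $\|R\|,\|Z\|\le M$. Then
\[
|\mathcal X(Z+R)-\mathcal X(Z)|\le C_{n,M}\|R\|_\square ,
\]
where $C_{n,M}$ depends only on $n$ and $M$.
\end{lemma}

\begin{proof}
With $Z^t=Z+tR$,
\[
\frac d{dt}\mathcal X(Z^t)=\ii\,e^{\|Z^t\|^2/2}\Big(\int Re^{\ii Z^t}-\ii(R,Z^t)\int e^{\ii Z^t}\Big).
\]
After replacing $M$ by $2M$, it therefore suffices to prove
\begin{equation}\label{eq:stein}
\Big|\int Re^{\ii Z}-\ii(R,Z)\int e^{\ii Z}\Big|\le C_{n,M}\|R\|_\square .
\end{equation}

\emph{Step 1: expansion in one block.} Fix $j\in\supp\alpha$, and let $E_j$ denote integration over the variables of $B_j$. Write
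\[
R=\sum_{i\in B_j}R_i,\qquad Z=E_jZ+\sum_{i\in B_j}Z_i,
\]
where $R_i$ and $Z_i$ collect the terms that contain $x_i$. They are centered in $x_i$ and depend on no other variable of $B_j$. Since $R_i$ is $\|R_i\|$ times an atom, $\|R_i\|\le\|R\|_\square$.

Put $\gamma_i=E_j(R_iZ_i)$. The function $Z-Z_i$ does not depend on $x_i$. Taylor's formula therefore gives
\[
\Big|\int R_ie^{\ii Z}-\ii\int\gamma_ie^{\ii(Z-Z_i)}\Big|\le\int|R_i|Z_i^2,
\qquad
\Big|\int\gamma_i\big(e^{\ii(Z-Z_i)}-e^{\ii Z}\big)\Big|\le\int|\gamma_i||Z_i| .
\]
By H\"older's inequality, both right sides are at most $\|R_i\|\,\|Z_i\|_{L^4}^2$. We sum over $i$ and use \eqref{eq:hyper} and $\sum_i\|Z_i\|^2\le\|Z\|^2$. With $\Gamma=\sum_i\gamma_i=E_j(RZ)$, this yields
\[
\Big|\int Re^{\ii Z}-\ii\int\Gamma e^{\ii Z}\Big|\le2C_n^2\|R\|_\square\|Z\|^2 .
\]

\emph{Step 2: $\Gamma$ is nearly constant.} It remains to show $\|\Gamma-(R,Z)\|\le C_{n,M}\|R\|_\square$. By linearity we may assume $Z\in H_\beta$ with $|\beta|\le k$.

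For each block $l$, let $m_l$ be pointwise multiplication, viewed as a linear map from the Hilbert tensor product $H_{l,\alpha_l}\otimes H_{l,\beta_l}$ to the $L^2$ space of that block. Then $RZ=(\bigotimes_lm_l)(R\otimes Z)$. Let $I_0=\{l:\alpha_l=\beta_l\ne0\}$. For $l\in I_0$, write $m_l=\mathrm{tr}_l+m_l^0$, where $\mathrm{tr}_l(g\otimes g')=(g,g')$. For $l\notin I_0$, put $m_l^0=m_l$.

Each $m_l^0$ has norm at most $\sqrt2$. If $\alpha_l=0$ or $\beta_l=0$, it is an isometry. Otherwise its values are centered, and the claim is the inequality
\[
\operatorname{Var}\Big(\sum_{i,i'\in B_l}b_{ii'}\,e_{\alpha_l}(x_i)e_{\beta_l}(x_{i'})\Big)\le2\sum_{i,i'}b_{ii'}^2 .
\]
This holds because terms with different sets $\{i,i'\}$ are uncorrelated and $\int_0^1e_a^2e_{a'}^2\le2$.

If $j\notin I_0$, then $E_jm_j=0$, so $\Gamma=0=(R,Z)$. If $j\in I_0$, then $E_jm_j=\mathrm{tr}_j$, and
\[
\Gamma=\sum_{j\in I\subset I_0}\Big(\bigotimes_{l\notin I}m_l^0\Big)(R\otimes_IZ),
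\]
where $R\otimes_IZ$ is obtained from $R\otimes Z$ by applying $\mathrm{tr}_l$ for all $l\in I$. If $I\ne\supp\alpha$, this contraction is a product of two coefficient matrices, and its Hilbert--Schmidt norm is at most $\|R\|_\square\|Z\|$. Since $|\beta|\le k$, the term $I=\supp\alpha$ is present exactly when $\beta=\alpha$, and it then equals $(R,Z)$. When $\beta\ne\alpha$, we have $(R,Z)=0$. This proves \eqref{eq:stein}.
\end{proof}

\subsection{Proof of Theorem \ref{th:transfer}}

Fix $n$. Consider any sequence of instances, indexed by $\nu\in\mathbb N$, each consisting of a dimension, a partition into $n$ blocks, and data. We assume that the data are bounded in $L^2$ uniformly in $\nu$. All limits in $\nu$ are taken along one fixed free ultrafilter, and we often omit the index.

An $L^2$-bounded sequence $G=(G_\nu)$ is called \emph{accessible} if
\[
\inf_N\ \lim_\nu\ \E\dist(G_\nu,\mathcal F_{N,\nu})^2=0 .
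\]
The accessible sequences form a linear space that is closed in the seminorm $\lim_\nu\|G_\nu\|$. It contains all bounded sequences of constants.

\begin{lemma}\label{le:closure}
Accessible sequences have the following properties.
\begin{itemize}
\item[(a)] Let $\tau$ be an elementary map of a fixed kind, and let $W_\nu$ be real functions of its seed with $\sup_\nu\E W_\nu^2<\infty$. If $G$ is accessible, then so is $TG:=\E[W\,G\circ\tau]$.
\item[(b)] If $G'\in H_{\alpha'}$ and $G''\in H_{\alpha''}$ are accessible, and $\alpha'$ and $\alpha''$ have disjoint supports, then $G'G''$ is accessible.
\item[(c)] The sequences $\Pi_\alpha f$, $\Pi_\alpha y_d$ and $\Pi_\alpha\psi$ are accessible for every type $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\E W^2\le1$. Then $T$ is a contraction on $L^2$, by \eqref{eq:invariance} and the Cauchy--Schwarz inequality. Given $\theta>0$, choose $N$ and $g\in\mathcal F_N$, depending only on $\tau_1,\dots,\tau_N$, with $\lim_\nu\E\|G-g\|^2\le\theta$.

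Take the first $r$ maps $\tau_l$ of the required kind with $l>N$. Let $W^{(l)}$ be the value of $W$ at the seed of $\tau_l$, and set
\[
\hat g=\frac1r\sum_lW^{(l)}\,g\circ\tau_l .
\]
Conditionally on $\tau_1,\dots,\tau_N$, the summands are independent, with mean $Tg$ and second moment at most $N^2$. Hence
\[
\lim_\nu\E\|\hat g-TG\|^2\le\theta+N^2/r .
\]
By \eqref{eq:features}, $\Phi_N\circ\tau_l$ is a subvector of $\Phi_l$. On the event $\frac1r\sum_l|W^{(l)}|\le1/\theta$, we therefore have $\hat g\in\mathcal F_{N'}$, where $N'$ depends only on $n,N,r,\theta$. The complementary event has probability at most $\theta$, and on it we use $\dist(TG,\mathcal F_{N'})\le\|G\|$. Taking $r\ge N^2/\theta$ and letting $\theta\to0$ proves (a).

(b) By independence and \eqref{eq:hyper}, $[G']_L[G'']_L\to G'G''$ in $L^2$ as $L\to\infty$, uniformly in $\nu$. For fixed $L$, this product is a bounded Lipschitz function of $(G',G'')$, so it is accessible.

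(c) The projection $\Pi_\alpha$ is the product over $j$ of the projections onto $H_{j,\alpha_j}$, each acting on the variables of $B_j$. If $\alpha_j=0$, this factor is the operator in (a) for (E1) with $I=\{j\}$ and $W=1$.

If $\alpha_j=a\ge1$, let $T$ be the operator in (a) for (E3) with $a'=a$ and $W=1$. By \eqref{eq:kernel}, $T$ is self-adjoint with spectrum in $\{0\}\cup\{2^{-r}:r\in\mathbb N_0\}$. The required factor is its spectral projection for the isolated point $1/2$. By the Weierstrass theorem, this is a limit of polynomials in $T$ in operator norm, uniformly in $\nu$. Thus $\Pi_\alpha$ preserves accessibility.

Let $g$ be one of the data. Then $[g]_L\in\mathcal F_L$ for $L\in\mathbb N$, so $\Pi_\alpha[g]_L$ is accessible. By the dual form of \eqref{eq:hyper},
\[
\|\Pi_\alpha(g-[g]_L)\|\le C_n\|g-[g]_L\|_{L^{4/3}}\le C_n\|g\|^{3/2}L^{-1/2}.
\]
Letting $L\to\infty$ proves (c).
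\end{proof}

Let $\mathbf H_\alpha$ be the space of bounded sequences $G_\nu\in H_{\alpha,\nu}$, modulo those with $\lim_\nu\|G_\nu\|=0$. With the inner product $\lim_\nu(G_\nu,G_\nu')$, this ultraproduct is a Hilbert space \cite{Heinrich}. Its accessible elements form a closed subspace. We regard the spaces $\mathbf H_\alpha$ as mutually orthogonal.

A \emph{list} is a finite tuple of elements, each lying in a specified $\mathbf H_\alpha$. By \eqref{eq:hyper}, the joint laws of its representatives converge in $W_2$, and we call the limit the law of the list. It depends Lipschitz continuously on the entries. For lists of given length and bounded norm, the fourth moments are bounded, so weak convergence of their laws implies convergence in $W_2$.

For $|\alpha|\ge1$, an atom of $\mathbf H_\alpha$ is a sequence of atoms. Let $\mathbf S_\alpha$ be the closed span of the atoms, and let $\mathbf R_\alpha$ be its orthogonal complement in $\mathbf H_\alpha$. Choosing a maximizing atom for each $\nu$ shows that
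\begin{equation}\label{eq:regular}
\mathbf R_\alpha=\{R\in\mathbf H_\alpha:\lim\nolimits_\nu\|R_\nu\|_\square=0\}.
\end{equation}

A \emph{site} of block $j$ is a sequence $i_\nu\in B_{j,\nu}$, taken up to equality along the ultrafilter. It is called accessible if $(e_a(x_{i_\nu}))_\nu$ is accessible for all $1\le a\le n$. For fixed $l\le\lim_\nu|B_{j,\nu}|$, the $l$-th coordinate of the block is an accessible site, because it is a feature. Consequently, either all sites of a block are accessible or infinitely many are.

An atom of order one is \emph{admissible} if its site is accessible. An atom of higher order is admissible if it has a factorization $G'G''$ with both factors accessible. Admissible atoms are accessible by Lemma~\ref{le:closure}(b).

The next lemma is the reason why random sampling finds all the relevant structure in the data.

\begin{lemma}\label{le:split}
Let $G\in\mathbf H_\alpha$ be accessible, with $|\alpha|\ge1$. Then $G=Z+R$, where $Z$ lies in the closed span of the admissible atoms, and $R\in\mathbf R_\alpha$ is accessible.
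\end{lemma}

\begin{proof}
Let $Z$ be the orthogonal projection of $G$ onto that closed span. Then $R=G-Z$ is accessible and orthogonal to every admissible atom. Suppose that $b=\lim_\nu\|R_\nu\|_\square>0$. We construct an admissible atom whose inner product with $R$ equals $b$. This contradiction, together with \eqref{eq:regular}, proves the lemma.

Let $|\alpha|\ge2$. There are finitely many splittings, so along the ultrafilter a single splitting $\alpha=\alpha'+\alpha''$ attains $\|R_\nu\|_\square$. Let $G_\nu'$ and $G_\nu''$ be a leading pair of unit singular vectors of the corresponding matrix. Apply Lemma~\ref{le:closure}(a) to (E1) with $I=\supp\alpha'$ and $W=G_\nu'(z)$. The result is
\[
TR_\nu=\int G_\nu'(z)R_\nu(z,\cdot)\,dz=\|R_\nu\|_\square\,G_\nu'' .
\]
Since $b>0$, the factor $G''$ is accessible. By symmetry, so is $G'$. The atom $G'G''$ is admissible, and $(R,G'G'')=b$.

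Let $|\alpha|=1$. Write $R_\nu=\sum_{i\in B_j}r_ie_a(x_i)$, and let $i_\nu$ maximize $|r_i|$. Apply Lemma~\ref{le:closure}(a) to (E2), with $W=2$ if $x_{i_\nu}$ is kept and $W=-2$ otherwise. The weight is centered and independent of the seeds of the other coordinates, so
\[
TR_\nu=r_{i_\nu}e_a(x_{i_\nu}).
\]
Hence $e_a(x_{i_\nu})$ is accessible. By \eqref{eq:kernel}, averaging over a suitable map (E3) turns this function into $\frac12e_{a'}(x_{i_\nu})$, for any prescribed $1\le a'\le n$. Thus the site is accessible, and $\pm e_a(x_{i_\nu})$ is the required atom.
\end{proof}

\begin{lemma}\label{le:synth}
Let $\mathbf G$ be a list of accessible elements, and let $\mathbf U$ be any list. Then $\law(\mathbf G,\mathbf U)$ can be approximated arbitrarily well in $W_2$ by $\law(\mathbf G,\mathbf U')$, where $\mathbf U'$ is a list of accessible elements with the same types as $\mathbf U$.
\end{lemma}

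\begin{proof}
We use induction on an upper bound $k$ for the orders in both lists. If $k=0$, take $\mathbf U'=\mathbf U$.

Let $k\ge1$. Call a list \emph{structured} if each entry has order less than $k$ or lies in some $\mathbf S_\alpha$ with $|\alpha|=k$. Call it \emph{regular} if each entry is zero or lies in some $\mathbf R_\alpha$ with $|\alpha|=k$. For a list $\mathbf Q$, let $\gamma(\mathbf Q)$ be the centered Gaussian law whose covariance is the Gram matrix of $\mathbf Q$.

If $\mathbf Y$ is structured and $\mathbf Q$ is regular, with the same types, then
\begin{equation}\label{eq:conv}
\law(\mathbf Y+\mathbf Q)=\law(\mathbf Y)*\gamma(\mathbf Q).
\end{equation}
To see this, let $\theta$ be a real vector. Apply Lemma~\ref{le:gauss} once for each nonzero entry of $\mathbf Q$. By \eqref{eq:regular}, $\mathcal X(\theta\cdot\mathbf Y+\theta\cdot\mathbf Q)$ and $\mathcal X(\theta\cdot\mathbf Y)$ have the same limit in $\nu$. Since $\theta\cdot\mathbf Y\perp\theta\cdot\mathbf Q$, the two sides of \eqref{eq:conv} have the same characteristic function.

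Decompose $\mathbf G=\mathbf Z+\mathbf V$ and $\mathbf U=\mathbf Y+\mathbf Q$, with $\mathbf Z,\mathbf Y$ structured and $\mathbf V,\mathbf Q$ regular. By Lemma~\ref{le:split}, $\mathbf V$ is accessible, and the entries of $\mathbf Z$ of order $k$ lie in closed spans of admissible atoms. By \eqref{eq:conv}, the law to be approximated is
\begin{equation}\label{eq:target}
\law(\mathbf G,\mathbf U)=\law(\mathbf Z,\mathbf Y)*\gamma(\mathbf V,\mathbf Q).
\end{equation}
Fix $\eta>0$.

\emph{Step 1: the structured part.} We find an accessible structured list $\mathbf Y'$ with
\begin{equation}\label{eq:step1}
W_2\big(\law(\mathbf Z,\mathbf Y),\law(\mathbf Z,\mathbf Y')\big)\le3\eta .
\end{equation}
Approximate the entries of order $k$ by finite linear combinations of atoms, using admissible atoms for $\mathbf Z$. This gives lists $(\tilde{\mathbf Z},\tilde{\mathbf Y})$ within total distance $\eta$ of $(\mathbf Z,\mathbf Y)$. It suffices to make $\law(\tilde{\mathbf Z},\mathbf Y')$ lie within $\eta$ of $\law(\tilde{\mathbf Z},\tilde{\mathbf Y})$.

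If $k=1$, these lists involve finitely many sites, and those of $\tilde{\mathbf Z}$ are accessible. Replace the inaccessible sites of $\tilde{\mathbf Y}$ by distinct, previously unused, accessible sites of the same blocks. The coordinates at distinct sites are independent and identically distributed, so the joint law is unchanged.

If $k\ge2$, form one list from the lower-order entries of $\tilde{\mathbf Z}$ and the factors of its atoms. This list is accessible. Form a second list in the same way from $\tilde{\mathbf Y}$. All entries of the two lists have order less than $k$. By the induction hypothesis, there are accessible replacements for the second list whose joint laws with the first converge in $W_2$ to the original joint law. Their norms are therefore bounded.

Reassemble each replacement into a list $\mathbf Y'$, using the same sums of products as in $\tilde{\mathbf Y}$. These lists are structured and bounded in norm, and they are accessible by Lemma~\ref{le:closure}(b). By the continuous mapping theorem, $\law(\tilde{\mathbf Z},\mathbf Y')$ converges weakly to $\law(\tilde{\mathbf Z},\tilde{\mathbf Y})$, and hence in $W_2$. This proves \eqref{eq:step1}.

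\emph{Step 2: the regular part that is correlated with $\mathbf G$.} Write $\mathbf Q=\mathbf Q^\parallel+\mathbf Q^\perp$, where each entry of $\mathbf Q^\parallel$ is the orthogonal projection of the corresponding entry of $\mathbf Q$ onto the span of the entries of $\mathbf V$. The projection preserves types, because different types are orthogonal. Thus $\mathbf Q^\parallel$ is regular and accessible, and
\[
\gamma(\mathbf V,\mathbf Q)=\gamma(\mathbf V,\mathbf Q^\parallel)*\gamma(\mathbf 0,\mathbf Q^\perp).
\]
By \eqref{eq:conv},
\begin{equation}\label{eq:step2}
\law(\mathbf G,\mathbf Y'+\mathbf Q^\parallel)*\gamma(\mathbf 0,\mathbf Q^\perp)=\law(\mathbf Z,\mathbf Y')*\gamma(\mathbf V,\mathbf Q).
\end{equation}
By \eqref{eq:step1}, this law is within $3\eta$ of \eqref{eq:target}.

\emph{Step 3: the independent Gaussian part.} Let $\alpha$ be the type of a nonzero entry of $\mathbf Q^\perp$. For $R\in H_\alpha$ and $j\in\supp\alpha$, Step 1 of the proof of Lemma~\ref{le:gauss} shows that $\|R\|^2\le|B_j|\,\|R\|_\square^2$. By \eqref{eq:regular}, it follows that $\lim_\nu|B_{j,\nu}|=\infty$ for all $j\in\supp\alpha$. Hence the elements
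\[
D_l=\prod_{j\in\supp\alpha}e_{\alpha_j}(x_{j,l}),\qquad l=1,2,\dots,
\]
belong to $\mathbf H_\alpha$, are orthonormal, and are accessible. Finite sums of them have diagonal coefficient tensors, so $\lim_\nu\|\sum_lb_lD_l\|_\square=\max_l|b_l|$.

Expand the entries of $\mathbf Q^\perp$ of type $\alpha$ in a finite orthonormal system $(q_r)$, and replace $q_r$ by
\[
L^{-1/2}\sum_{rL<l\le(r+1)L}D_l .
\]
Doing this for every such type gives an accessible list $\mathbf Q^L$ with the same Gram matrix as $\mathbf Q^\perp$. As $L\to\infty$, its entries tend weakly to zero, by Bessel's inequality, and their $\square$-norms are $O(L^{-1/2})$. Applying Lemma~\ref{le:gauss} to linear combinations, as in the proof of \eqref{eq:conv}, shows that
\[
\law(\mathbf G,\mathbf Y'+\mathbf Q^\parallel+\mathbf Q^L)
\]
converges weakly, and hence in $W_2$, to the left side of \eqref{eq:step2}. For large $L$, the list $\mathbf U'=\mathbf Y'+\mathbf Q^\parallel+\mathbf Q^L$ therefore gives an error of at most $4\eta$.
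\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Suppose the statement fails for some $n,M,\eta$. For each $\nu$, choose an instance and a triple $U_\nu$ for which it fails with $N=\nu$.

Let $\mathbf G$ be the list of all components $\Pi_\alpha f,\Pi_\alpha y_d,\Pi_\alpha\psi$. It is accessible by Lemma~\ref{le:closure}(c). Let $\mathbf U$ be the list of all components of $(U_\nu)$. Apply Lemma~\ref{le:synth} and sum the new components over the types. This gives triples $U_\nu'\in H_\nu^3$ with accessible entries and
\[
\lim_\nu W_2\big(\Lambda(U_\nu),\Lambda(U_\nu')\big)<\eta .
\]
By accessibility, there is $N_0$ with $\lim_\nu\sum_i\E\dist(U_{\nu,i}',\mathcal F_{N_0,\nu})^2<\eta$. The ultrafilter is free, so both strict inequalities hold at some index $\nu\ge N_0$. Since $\mathcal F_{N_0,\nu}\subset\mathcal F_{\nu,\nu}$, this contradicts the choice of $U_\nu$.
\end{proof}

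\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $c$ be a large integer, to be fixed at the end, and let $n=c^{13}$. We choose $N$, $\mathcal H$ and $m$ in this order.

\emph{Step 1: the features.} By Lemma~\ref{le:reduce}, with probability at least $1-1/c$ there is a good triple $U\in H^3$. Fix such a partition.

For any $(u,w,\xi)\in H^3$, orthogonality gives
\begin{align*}
\|\psi+w-y_d\|^2&=\|w+\Pi(\psi-y_d)\|^2+\|(I-\Pi)(\psi-y_d)\|^2,\\
\|\psi+w-A^{-1}(f+u+\xi)\|^2&=\|w+\Pi\psi-A^{-1}(\Pi f+u+\xi)\|^2+\|(I-\Pi)(\psi-A^{-1}f)\|^2 .
\end{align*}
The last term in each line does not depend on the triple. Since $A$ is a scalar on each $H_\alpha$, the functions in the first terms on the right are fixed linear combinations of the components that define $\Lambda$. Similarly, $u$, $w$, $\xi$, $u-Pu$ and $\min(w,\xi)$ are fixed Lipschitz functions of these components.

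It follows that, on bounded sets, the norms, the cost $\mathcal J$ and the defect $\delta$ are Lipschitz functions of $\Lambda(U)$ in the distance $W_2$. The Lipschitz constant depends on $n$ but not on $d$. Choose $\eta\le c^{-5}$ so small that a change of $\Lambda(U)$ by $\eta$ changes these quantities by at most $c^{-2}$.

Let $N$ be given by Theorem~\ref{th:transfer}, with $M$ the larger of $\rho$ and the constant in \eqref{eq:good}. The resulting triple $U'$ is good. By Markov's inequality, with probability at least $1-1/c$ each of its entries is within $2c^{-2}$ of some $g_i\in\mathcal F_N$. The triple $(g_1,g_2,g_3)$ is then good.

\emph{Step 2: the networks.} Consider the maps $[-N,N]^{p_N}\to\R^2$ whose components have uniform norm and Lipschitz constant at most $2N$. They form a compact set by the Arzel\`a--Ascoli theorem. ReLU networks with one hidden layer are dense in the continuous functions on a cube \cite{LLPS}. Hence there is a finite family $\mathcal H$ of such networks that approximates every map in this set uniformly within $c^{-2}$. It depends only on $c,n,N$.

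For some $h^*\in\mathcal H$, the pair $(v,s)=h^*([\Phi_N]_N)$ is within $c^{-2}$ of $(g_1,g_2-g_3)$. The triple $(v,s+g_3,g_3)$ is then good, and Lemma~\ref{le:good} gives
\[
\mathcal L_c(u_{h^*},s_{h^*})\le F^*+Cc^{-1}.
\]

\emph{Step 3: the samples.} For $h\in\mathcal H$, the functions $u_h$ and $s_h$ are bounded by a constant independent of $d$. The terms of $\ell_h$ that are quadratic in the data do not depend on $h$. Hence, for $h,h'\in\mathcal H$,
\[
|\ell_h-\ell_{h'}|\le K_0\big(1+|\psi(x)|+|y_d(x)|+|f(x')|+|f(x'')|\big),
\]
with $K_0$ independent of $d$, the data and the features. Each of $x,x',x''$ is uniform on $\Omega$, so this difference has variance at most $K_0^2(1+4\rho)^2$.

Choose $m\ge c^3|\mathcal H|^2K_0^2(1+4\rho)^2$. By Chebyshev's inequality and a union bound, with probability at least $1-1/c$ the sample means of all these differences are within $1/c$ of their expectations.

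\emph{Step 4: conclusion.} Altogether, with probability at least $1-3/c$, the selected network satisfies $\mathcal L_c(u_h,s_h)\le F^*+Cc^{-1}$. For large $c$, Lemma~\ref{le:penalty} applies and yields
\[
F(\hat u)\le F^*+Cc^{-1/2},\qquad\|\hat y-S(\hat u)\|\le Cc^{-1/2}.
\]
Here $C$ depends only on $\rho,\sigma,u_a,u_b$. We now fix $c$ as a sufficiently large multiple of $\varepsilon^{-2}$.

Drawing the partition, drawing or applying one elementary map, and drawing one sample triple each take $O(d)$ operations. The algorithm evaluates the data at $3m2^N$ points at most. Once the features have been evaluated, the cost of the search over $\mathcal H$ does not depend on $d$. This proves the bounds on the cost.
\end{proof}

\section{Examples}\label{se:examples}

\noindent\textbf{Example 1 (Stationarity does not suffice).}
Let $\psi=0$, $f=-1$, $y_d=3$, $\sigma=1$ and $U_{ad}=L^2(\Omega)$. The Lewy--Stampacchia inequality gives $0\le S(u)\le A^{-1}(u-1)^+$. Hence $\|S(u)\|\le\|u\|$ and
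\[
0\le\int_\Omega S(u)\le\int_\Omega(u-1)^+\le\tfrac14\|u\|^2 .
\]
It follows that $F(u)=\frac92+O(\|u\|^2)$, so the Fr\'echet derivative of $F$ vanishes at $u=0$. This point is also a strict local minimizer in $L^\infty(\Omega)$, because $S(u)=0$ for $u\le1$. Yet the constant control $u=2$ has state $1$ and cost $4$. In every dimension, a stationary point can thus miss $F^*$ by at least $1/2$.

\medskip
\noindent\textbf{Example 2 (Networks that do not call the data).}
A network whose only input is $x$ must store what it needs to know about the data in its weights. The next result shows that this takes many bits.

\begin{proposition}\label{pr:lower}
Let $f=0$, $\psi=-1$, $U_{ad}=L^2(\Omega)$ and $\sigma>0$. For every $k\in\mathbb N$ there is $\varepsilon_k>0$, independent of $d\ge k$, with the following property. If a finite set of controls contains an $\varepsilon_k$-global minimizer for every target with $\|y_d\|\le1$, then it has at least $\exp\big(\varepsilon_k\binom dk\big)$ elements.
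\end{proposition}

\begin{proof}
Let $E$ be the span of the products $\prod_{i\in I}e_1(x_i)$ with $|I|=k$. It has dimension $D=\binom dk$, and $A$ acts on it as the scalar $\lambda=1+\pi^2k$. Bonami's inequality for multilinear polynomials \cite[Chapter 9]{ODonnell} gives $\|v\|_{L^4}\le3^{k/2}\|v\|$ on $E$.

Let $y_d\in E$ be a unit vector and take $u=t\lambda y_d$, $0<t<1$. The contact force satisfies $\xi\le(-1-u)^+\le u^2$. Hence $\|S(u)-ty_d\|\le\|\xi\|\le3^k\lambda^2t^2$, and $F(u)\le\frac12-t+C_{k,\sigma}t^2$. A suitable choice of $t$ gives $F^*\le\frac12-2\varepsilon_k$ for some $\varepsilon_k>0$ independent of $d$ and $y_d$.

The state $y$ of an $\varepsilon_k$-global minimizer therefore satisfies $\|y-y_d\|^2\le1-2\varepsilon_k$. This forces $y\neq0$ and $(y,y_d)\ge\sqrt{2\varepsilon_k}\,\|y\|$. Thus each control serves only the targets in one cap of the unit sphere of $E$. A cap $\{v:(v,v_0)\ge b\}$ with $\|v_0\|\le1$ has normalized measure at most $e^{-Db^2/2}$ \cite[Lemma 2.2]{Ball}. At least $e^{\varepsilon_kD}$ controls are needed to cover the sphere.
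\end{proof}

Such a network therefore needs at least $\varepsilon_k\binom dk$ bits in the worst case. No polynomial in $d$ of fixed degree suffices for all accuracies.

\section{Extensions}\label{se:ext}

\subsection{Dirichlet Boundary Conditions}\label{se:dirichlet}

Impose Dirichlet conditions on the faces orthogonal to the first $r$ axes, $0\le r\le d$, and Neumann conditions on the others. Let $A=-\Delta+\kappa-r\pi^2$, whose principal eigenvalue is $\kappa>0$, and define the state by \eqref{eq:state}.

\begin{theorem}\label{th:dirichlet}
Let $U_{ad}=L^2(\Omega)$. With the modifications below, Theorem~\ref{th:main} holds for this operator. The constants depend on $\rho,\sigma,\varepsilon,\kappa$, but not on $d$ or $r$. Here {\rm(A2)} includes sampling from the one-dimensional invariant and transition laws of the ground-state transform.
\end{theorem}

\begin{proof}
Let $\varphi=\prod_{i\le r}\sqrt2\sin(\pi x_i)$. The map $v\mapsto v/\varphi$ is an order-preserving isometry from $L^2(\Omega)$ onto $L^2(\varphi^2dx)$, so it preserves the cost and the system \eqref{eq:state}. The measure $\varphi^2dx$ is a product probability measure. The operator $A$ becomes $\kappa+\sum_iL_i$, where each $e^{-tL_i}$ is symmetric and preserves positivity and constants.

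For $i\le r$, the eigenfunctions of $L_i$ are $e_a(t)=\sin((a+1)\pi t)/\sin(\pi t)$, $a\ge0$. They satisfy $e_0=1$ and $|e_a|\le a+1$, and their eigenvalues are $\pi^2a(a+2)\ge\pi^2a^2$.

We apply the method to the transformed problem, with the following changes.
\begin{itemize}
\item Uniform laws are replaced by the corresponding marginals of $\varphi^2dx$, and $e^{t\Delta}$ is replaced by $e^{-t\sum_iL_i}$.
\item Each random block is split into its Dirichlet part and its Neumann part. This gives $2n$ blocks, each with identically distributed coordinates.
\item In (E3), $\cos(\pi a\,\cdot)$ is replaced by $e_a/(n+1)$, and likewise for $a'$. Densities are taken with respect to the marginal law. The number $1/2$ in \eqref{eq:kernel} becomes $(n+1)^{-2}$.
\item The time $T$ has mean $1/\kappa$, and $g_h$ is divided by $\kappa$.
\end{itemize}
The proofs above use only the product structure, the Markov property of the semigroup, the lower bound on the eigenvalues, and the orthonormality and boundedness of $e_0,\dots,e_n$. All of these hold here. The constants $C$ now depend on $\kappa$, and the bound $\sqrt2$ in the proof of Lemma~\ref{le:gauss} is replaced by $n+1$.
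\end{proof}

For fixed $r\ge1$ and $\kappa=r\pi^2$, this covers the Laplacian with mixed boundary conditions. For $r=d$, it covers a shifted Dirichlet Laplacian. It does not cover the unshifted Dirichlet Laplacian with $\sigma$ tending to zero as $d$ grows.

\subsection{Other Elliptic Variational Inequalities}

Let $\phi:\R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(0)=0$. In the setting of \eqref{eq:P}, replace the state equation by
\begin{equation}\label{eq:evi}
Ay=f+u+\xi,\qquad-\xi\in\partial\phi(y-\psi)\quad\text{a.e. in }\Omega .
\end{equation}
This includes two-sided obstacles at a constant distance from each other, friction terms, and monotone semilinear equations of arbitrary growth. Let $\pi_\phi=(I+\partial\phi)^{-1}$.

\begin{theorem}
Replace $s^+$ by $\pi_\phi(s)$ and $s^-$ by $\pi_\phi(s)-s$ in \eqref{eq:ansatz} and \eqref{eq:loss}, and count an evaluation of $\pi_\phi$ as one operation. Then Theorem~\ref{th:main} holds for \eqref{eq:evi}, with $\hat y\ge\psi$ replaced by $\hat y-\psi\in\operatorname{dom}\partial\phi$. The constants do not depend on $\phi$.
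\end{theorem}

\begin{proof}
By \cite{BS}, problem \eqref{eq:evi} has a unique solution, and it satisfies \eqref{eq:LS}. The proof of Lemma~\ref{le:penalty} is unchanged, with the monotonicity of $\partial\phi$ in place of complementarity.

In the defect, replace $\min(w,\xi)$ by $\chi=w-\pi_\phi(w-\xi)$, which is a Lipschitz function of $(w,\xi)$. For $s=w-\xi$, we have $\pi_\phi(s)=w-\chi$ and $\pi_\phi(s)-s=\xi-\chi$. Hence Lemma~\ref{le:good} is also unchanged.

Only \eqref{eq:smoothgap} needs a new argument. Adding the subgradient inequalities for $\phi$ at $\pi_\phi(s)$ and for its conjugate $\phi^*$ at $s-\pi_\phi(s)$ gives
\[
\chi^2\le\phi(w)+\phi^*(-\xi)+w\xi\qquad(w,\xi\in\R).
\]
For the exact solution, the right side vanishes almost everywhere. By Jensen's inequality, $e^{t\Delta}$ does not increase $\int\phi(w)$ or $\int\phi^*(-\xi)$. Therefore
\[
\|w_t-\pi_\phi(w_t-\xi_t)\|^2\le(w_t,\xi_t)-(w,\xi)=(e^{2t\Delta}w-w,\xi)\le Ct .
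\]
The rest of the proof of Theorem~\ref{th:main} applies as written.
\end{proof}

\section{Conclusions and Perspectives}\label{se:concl}

For problem \eqref{eq:P} under (A1) and (A2), nonconvexity does not force exponential dependence on the dimension at any fixed accuracy. An approximate global minimizer can be found from a number of data evaluations independent of $d$, by a network whose inputs are randomly transformed copies of the data together with boundedly many coordinates. This is a complexity result. The constants are not explicit, the network is trained by exhaustive search, and we have not tested the method numerically.

Three questions remain open.
\begin{itemize}
\item How does $K$ depend on $\varepsilon$? The parameters $c$ and $n$ are polynomial in $1/\varepsilon$, but the proof of Theorem~\ref{th:transfer} gives no bound on $N$.
\item Which other families of domains admit a transfer theorem? Our proof relies on the product structure of the cube.
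\item Under which conditions can the search over $\mathcal H$ be replaced by a single-loop gradient method such as that of \cite{SZZZ}? Example~1 shows that stationarity alone is not enough.
\end{itemize}

\end{document}
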